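\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxed]{algorithm}
\usepackage{algpseudocode}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\calB}{\mathcal B}
\newcommand{\Prob}[1]{\mathbb P\left\{#1\right\}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\argmax}{\operatornamewithlimits{arg\,max}}
\let\epsilon\varepsilon

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{\bf A Short Proof of the\\ Pareto Regret Frontier for Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bandit strategy can promise a different worst-case regret against each arm, and
Lattimore (2015) determined up to constant factors which promises can be kept. We give
a short proof of his theorem in its full generality. The upper bound uses an exploration
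bonus inversely proportional to the number of pulls. Its analysis compares two indices
at the last pull of each arm and then applies, twice, the classical bound on the
probability that a random walk crosses a straight line. It needs no peeling, no estimates
of stopping times and no splitting of the arms by their gaps, and the constant drops
from $252$ to $4$. The lower bound is a condensed form of the original argument.
\end{abstract}

\section{Introduction}

A learner facing $K$ unknown arms may trust one of them more than the others, and so want
an especially small regret against it. It must then explore the other arms less, which
raises the regret against them. The Pareto regret frontier describes this trade-off.

\citet{Koo13} studied the frontier with full information, and \citet{Lat15} characterised
it for stochastic bandits. Most of the work in Lattimore's proof is in the upper bound,
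which analyses an unbalanced version of MOSS \citep{AB09}. A peeling argument controls the
index of the comparator arm, a stopping time bounds the pulls of each other arm, and the
mean of that stopping time is estimated with the product logarithm. The arms are then
split by their gaps and the resulting bound is maximised over the gaps.

We know of no other proof of the full theorem. \citet{CDP20} recover the frontier for
bounded rewards from a shifted UCB algorithm, but lose logarithmic factors, as does the
unbalanced UCB of \citet{Lat15}. The streamlined analyses of MOSS by \citet{GHMS18} and
\citet[Chapter 9]{LS20} treat all arms alike.

The contribution of this note is a change of strategy after which the upper bound takes a
few lines. We replace the MOSS bonus by a constant divided by the number of pulls. Bonuses
of this shape are not new. \citet{CK15} study their almost sure asymptotics,
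\citet{LHHBK20} derive them from reward-biased likelihoods, and \citet{SZZ22} use them to
obtain light-tailed regret with mean $O(\sqrt{nK\log n})$ over $n$ rounds. From
\citet{Lat15} we keep two ideas: shifting each index downwards, and measuring the largest
amount by which the comparator's index falls below its mean. \citet{CDP20} also use the
shift to absorb the fluctuations of the other arms. What we add is the observation that,
with this bonus and this shift, both kinds of estimation error are crossings of a
straight line, so that no logarithm ever appears.

Fix the horizon $n$ and the number of arms $K \geq 2$. The unknown means $\mu \in \R^K$
satisfy $\mu_i - \mu_j \leq 1$ for all $i,j$. In round $t$ a strategy $\pi$ picks an arm
$I_t$ based on the past and observes $g_t = \mu_{I_t} + \eta_t$. The noise $\eta_t$ is
drawn independently from a distribution that may depend on the arm and is $1$-subgaussian,
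meaning that $\E e^{\lambda\eta} \leq e^{\lambda^2/2}$ for all $\lambda \in \R$. The regret
against arm $i$ and its worst case are
\[
R^\pi_{\mu,i} = n\mu_i - \E\sum_{t=1}^n \mu_{I_t}
\qquad\text{and}\qquad
R^\pi_i = \sup_\mu R^\pi_{\mu,i} \in [0,n]\,.
\]
With the convention $n/0 = \infty$, let
\begin{equation}\label{def:B}
\calB = \Big\{B \in [0,n]^K :
B_i \geq \min\Big\{n,\ \sum_{j \neq i} \frac{n}{B_j}\Big\} \text{ for all } i\Big\}\,.
\end{equation}
Operations on vectors and inequalities between them are coordinatewise.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\begin{center}\bf Theorem\end{center}
{\bf Lower bound:} if $\eta_t \sim \mathcal N(0,1)$, then every strategy $\pi$ has
$\min\{n,\, 8R^\pi + K\} \in \calB$. \\[0.2cm]
{\bf Upper bound:} each $B \in \calB$ admits a strategy $\pi$ with $R^\pi \leq 4B$.
\end{minipage}}
\end{center}

\noindent
\citet{Lat15} states these bounds with $8(R^\pi + K)$ and $252B$.
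Section~\ref{sec:frontier} explains the truncation at $n$ and why his lower bound
follows from the one above.

\section{Preliminaries}

Let $T_j(t)$ count the pulls of arm $j$ in the first $t$ rounds, and write $T_j = T_j(n)$,
$\Delta_{ji} = \mu_i - \mu_j$ and $x_+ = \max\{0,x\}$. Then
$R^\pi_{\mu,i} = \E\sum_{j \neq i}\Delta_{ji}T_j$. We may draw $n$ rewards for each arm in
advance and reveal them in order as the arm is pulled. Let $\hat\mu_{j,s}$ be the average
of the first $s$ rewards of arm $j$, so that $S_{j,s} = s(\hat\mu_{j,s} - \mu_j)$ is a sum
of $s$ independent $1$-subgaussian variables.

Two textbook inequalities are used without proof.
\begin{itemize}
\item {\it Ville's inequality} \citep{Vil39}. A nonnegative supermartingale with $M_0 = 1$
satisfies $\Prob{\exists s : M_s \geq c} \leq 1/c$ for all $c > 0$.
\item {\it Pinsker's inequality.} For probability measures $P, P'$ and a measurable
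function $f$ with values in $[0,1]$, we have $\E_{P'} f - \E_P f \leq \sqrt{\KL(P,P')/2}$.
\end{itemize}
The first gives the classical line-crossing bound, whose history is surveyed by
\citet{HRMS20}.

\begin{lemma}\label{lem:line}
Let $S_1,\ldots,S_n$ be the partial sums of independent $1$-subgaussian variables. Then
$\Prob{\exists s : S_s \geq a + bs} \leq e^{-2ab}$ for all $a,b > 0$.
\end{lemma}

\begin{proof}
The process $M_s = \exp(2bS_s - 2b^2 s)$ with $M_0 = 1$ is a nonnegative supermartingale,
and $S_s \geq a + bs$ is equivalent to $M_s \geq e^{2ab}$.
\end{proof}

\section{Understanding the Frontier}\label{sec:frontier}

We need three observations about $\calB$. First, the inequalities in \eqref{def:B} remain
true when coordinates of $B$ are increased. Our lower bound therefore shows that
$8(R^\pi + K)$ satisfies all of them, and belongs to $\calB$ once any coordinates above $n$
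are truncated. The original statement has to be read in this way, because $8(R^\pi + K)$
need not lie in $[0,n]^K$.

Second, the inequality for the smallest coordinate of $B$ implies all the others, since it
has the smallest left side and the largest right side.

Third, let $B \in \calB$. Every term $n/B_j$ is at least $1$, so all coordinates of $B$ are
positive, and
\begin{equation}\label{eq:budget}
K - 1 \leq \sum_{j \neq i}\frac{n}{B_j} \leq B_i \qquad\text{whenever } B_i < n\,.
\end{equation}

\section{Lower Bounds}

The construction is that of \citet{Lat15}, and the change of measure goes back to
\citet{ACFS95}. We only shorten the bookkeeping, by reading the gaps off the truncated
vector.

\begin{theorem}\label{thm:lower}
If $\eta_t \sim \mathcal N(0,1)$, then $B = \min\{n,\, 8R^\pi + K\}$ belongs to $\calB$ for
every strategy $\pi$.
\end{theorem}

\begin{proof}
Label the arms so that $B_1$ is smallest. Only the inequality for $i = 1$ needs checking,
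and we may assume $B_1 < n$. Put $\epsilon_j = B_j/(2n) \in (0,1/2]$ and
$\mu = (0, -\epsilon_2, \ldots, -\epsilon_K)$, so that
\begin{equation}\label{eq:base}
\sum_{j \geq 2}\epsilon_j \E_\mu T_j \leq R^\pi_1 \leq B_1/8\,.
\end{equation}
Fix $j \geq 2$ with $B_j < n$, and obtain $\mu'$ from $\mu$ by changing the sign of the
$j$th coordinate. Both vectors have gaps at most $1$. Under $\mu'$ arm $j$ leads by at
least $\epsilon_j$, so $\epsilon_j\E_{\mu'}[n - T_j] \leq R^\pi_j \leq B_j/8$. Since
$B_1/8 \leq B_j/8 = n\epsilon_j/4$, this and \eqref{eq:base} give
$\E_{\mu'}T_j \geq 3n/4$ and $\E_\mu T_j \leq n/4$.

The laws $P, P'$ of the history under $\mu,\mu'$ satisfy
$\log (dP/dP') = -2\epsilon_j\sum_{t : I_t = j} g_t$, and so
$\KL(P,P') = 2\epsilon_j^2\,\E_\mu T_j$. Pinsker's inequality with $f = T_j/n$ yields
\[
\frac12 \leq \epsilon_j\sqrt{\E_\mu T_j}\,,
\qquad\text{that is,}\qquad
\frac{n}{B_j} = \frac{1}{2\epsilon_j} \leq 2\epsilon_j\E_\mu T_j\,.
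\]
Every remaining arm $j \geq 2$ has $n/B_j = 1$. Summing and using \eqref{eq:base}, we get
$\sum_{j \geq 2} n/B_j \leq 2R^\pi_1 + K \leq B_1$.
\end{proof}

\section{Upper Bounds}

The strategy adds a one-off credit $a_j = n/B_j$ to the total reward of arm $j$, charges a
fee of $1/a_j$ for each pull, and plays the arm with the best average. Ties are broken
arbitrarily.

\begin{algorithm}[H]
\caption{Unbalanced inflated means}\label{alg}
\begin{algorithmic}[1]
\State {\bf Input:} $n$ and $B_1,\ldots,B_K > 0$
\State For each arm $j$ let $a_j = n/B_j$, $U_j(0) = \infty$ and
$\displaystyle U_j(s) = \hat\mu_{j,s} + \frac{a_j}{s} - \frac{1}{a_j}$ for $s \geq 1$
\For{$t = 1,\ldots,n$}
\State Pull $I_t \in \argmax_j U_j(T_j(t-1))$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For all $B \in (0,\infty)^K$ and all $i$, the strategy $\pi$ of Algorithm~\ref{alg} has
\begin{equation}\label{eq:upper}
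R^\pi_i \leq \frac32 B_i + \frac32\sum_{j \neq i}\frac{n}{B_j} + K - 1\,.
\end{equation}
In particular, $R^\pi \leq 4B$ when $B \in \calB$.
\end{theorem}

\begin{proof}
Fix $\mu$ and $i$, and define
\[
Z = \max_{1 \leq s \leq n}\big(\mu_i - U_i(s)\big)_+
\qquad\text{and}\qquad
X_j = \max_{1 \leq s \leq n} s\,\big(U_j(s) - \mu_j\big)_+\,.
\]
The index of arm $i$ is never below $\mu_i - Z$. Suppose that arm $j \neq i$ is pulled at
least twice, and let $s = T_j - 1$. At its last pull it has the largest index, so
$U_j(s) \geq \mu_i - Z$. Subtracting $\mu_j$ and multiplying by $s$ gives
$s\Delta_{ji} \leq sZ + X_j$. Since $\Delta_{ji} \leq 1$, it follows that
\[
\Delta_{ji}T_j \leq T_j Z + X_j + 1\,,
\]
which is also true when $T_j \leq 1$. Summing over $j \neq i$ and taking expectations,
\begin{equation}\label{eq:decomp}
R^\pi_{\mu,i} \leq n\,\E Z + \sum_{j \neq i}\E X_j + K - 1\,.
\end{equation}
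Now $U_j(s) - \mu_j = (S_{j,s} + a_j)/s - 1/a_j$ for every arm, so for $x > 0$
Lemma~\ref{lem:line} gives
\begin{align*}
\Prob{Z \geq 1/a_i + x} &= \Prob{\exists s : -S_{i,s} \geq a_i + xs} \leq e^{-2a_i x}\,,\\
\Prob{X_j \geq a_j + x} &= \Prob{\exists s : S_{j,s} \geq x + s/a_j} \leq e^{-2x/a_j}\,.
\end{align*}
Integrating over $x$ shows that $\E Z \leq 3/(2a_i)$ and $\E X_j \leq 3a_j/2$. With
\eqref{eq:decomp} this proves \eqref{eq:upper}.

Finally, let $B \in \calB$. If $B_i = n$, then $R^\pi_i \leq B_i$ trivially. Otherwise
\eqref{eq:budget} bounds the right side of \eqref{eq:upper} by $4B_i$.
\end{proof}

The two uses of Lemma~\ref{lem:line} mirror each other. For $Z$ the credit fixes the
intercept of the line and we integrate over the slope. For $X_j$ the fee fixes the slope and
we integrate over the intercept, which is the familiar martingale bound on the maximum of a
random walk with negative drift \citep{Kin64}. The argument bounds $\Delta_{ji}T_j$ directly
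and never divides by a gap, so small and negative gaps need no separate treatment.

\subsection*{On Logarithmic Regret}

Like the main theorem, Algorithm~\ref{alg} is concerned only with the worst case, and it
spends its credits even on easy problems. Take $\mu = (0,-1)$, no noise and
$B_1 = B_2 = \sqrt n$. Once arm $1$ has more than $\sqrt n$ pulls, arm $2$ is preferred until
it has more than $\sqrt n/2$ pulls, so the regret is of order $\sqrt n$. For logarithmic
problem-dependent bounds one should use the unbalanced UCB of \citet{Lat15}.

\subsection*{A Note on Constants}

When $B_j = \sqrt{n(K-1)}$ for all $j$ the fees cancel, and Algorithm~\ref{alg} maximises
$\hat\mu_{j,s} + \sqrt{n/(K-1)}\,/s$. By \eqref{eq:upper} its regret is at most
$3\sqrt{n(K-1)} + K - 1$, so the same few lines prove the usual minimax upper bound. For
comparison, the bound for MOSS under the same noise assumption in
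\citet[Theorem 9.1]{LS20} has leading term $39\sqrt{nK}$.

\section{Discussion}

The proof explains the form of $\calB$. A credit of $a_i$ keeps the index of arm $i$ from
falling more than about $1/a_i$ below its mean, which limits the cost of neglecting that arm
to about $n/a_i = B_i$. The credit $a_j = n/B_j$ given to any other arm may be wasted. The
condition $\sum_{j \neq i} n/B_j \leq B_i$ says that the regret allowed against arm $i$
covers the credits of all the other arms, and Theorem~\ref{thm:lower} shows that no strategy
can do much better.

The argument relies on each arm having a fixed mean, so it says nothing about upper bounds
for adversarial rewards. It also does not determine the optimal constants.

\end{document}
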